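# Independent Coordinates via Manifold Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold Deflation was designed for data that extend much further in some directions than in others. Its output in this regime has been understood only when the variables separate. We identify the output on a class of $m$-dimensional manifolds with widely separated length scales and dependent variables. As the aspect ratios grow, the $k$th coordinate converges uniformly, at a polynomial rate, to an increasing function of the conditional quantile of the $k$th variable given the longer ones. Thus a method that asks only for orthogonal gradients computes the Knothe–Rosenblatt transform, and its coordinates become statistically independent. We also prove that exactly $m$ coordinates give an embedding. These results require raising the penalty at each step. In a three-dimensional example, keeping it fixed destroys the limit.

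## 1 Introduction

Spectral methods for nonlinear dimensionality reduction have difficulty with long, thin data sets. Their first eigenvectors all describe the longest direction, which is known as the repeated eigendirections problem [2, 3]. Ting and Jordan [1] proposed Manifold Deflation as a remedy. After computing a coordinate, it penalizes derivatives along that coordinate's gradient and solves a new eigenproblem. Their worked example is a uniformly sampled box, where the method recovers the axes in order of length. In that example the variables are independent from the start.

We ask what deflation returns when the short variables *depend* on the long ones. Since the penalty concerns angles, one might expect it to return the orthogonal axes. Instead it returns conditional quantiles. The second coordinate records a point's rank within its cross-section, the third records its rank given the first two, and so on. We prove this in every dimension. We also show that the resulting map is injective, with a number of coordinates that does not grow with the aspect ratios.

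Two further results show that the ingredients are needed. Selecting among the eigenfunctions of the undeflated operator cannot produce this limit. And from dimension three on, a penalty strong enough for a later step can be too strong for an earlier one.

### 1.1 Related work

Sufficiently many Laplacian eigenfunctions embed a closed manifold, with a count that depends on its geometry [7, 8]. Other remedies for repeated eigendirections select eigenvectors [4, 5], impose unpredictability [6], or collapse the manifold along a computed coordinate [3]. Spectral methods are known to recover independent components when a product structure is assumed [9, 10]. We assume none. Orthogonal coordinates have also been sought by training normalizing flows [11].

The conditional quantile transform is due to Rosenblatt [12] and Knothe [13]. It is the classical construction of nonlinear independent components [14]. The closest precedent for our theorem is in optimal transport. Carlier, Galichon and Santambrogio [15] proved that optimal maps converge to this transform as the cost becomes anisotropic, and Bonnotte [16] proved smooth dependence on the torus. Our theorem is a spectral counterpart, in which no transport problem or target distribution is given.

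The limit of the *first* coordinate is of the standard thin-domain type [17]; see [18] for recent derivative estimates on thin tubes. Later coordinates are harder, because their operators are built from earlier gradients and degenerate at the boundary. Our proof borrows three ideas: differentiation along fields tangent to the boundary [19], solving a divergence equation one variable at a time [16, 20], and the Gale–Nikaidô criterion for injectivity [21].

## 2 Preliminaries

Let $Q=[0,1]^m$. Call a function on $Q$ *reflecting* if its even, 2-periodic extension is smooth. Polynomials in $\cos\pi x_1,\dots,\cos\pi x_m$ are reflecting, so such functions are dense in $C(Q)$.

Fix a positive reflecting probability density $p$, and let $X\sim p\,dx$. Fix positive reflecting functions $h_i=h_i(x_1,\dots,x_i)$. Our manifold is $Q$ with the metric
$$\sum_{i=1}^m a_i^2h_i^2\,dx_i^2 .$$
Taking $h_i=1$ gives a non-uniformly sampled box with sides $a_i$. Taking $p\propto\prod h_i$ gives a uniformly sampled curved manifold.

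We study deflation at the population level. The base operator is the weighted Neumann Laplacian, a limit of Diffusion Maps [22]. Let $\phi_k$ minimize
$$\mathcal E_k(f)=\int_Q\Big(|\nabla f|^2+\lambda_k\sum_{j<k}(V_jf)^2\Big)p\,dx,\qquad V_j=\frac{\nabla\phi_j}{\mu_j},\tag{1}$$
over functions of mean zero and variance one, and let $\mu_k$ be the minimum. This is the soft-constrained problem of [1, §3.1], with the penalty allowed to depend on the step. Dividing by the constant $\mu_j$ gives $V_j$ the units of $\partial/\partial\phi_j$.

### 2.1 Problems

We fix $N$ and let $R\to\infty$, with
$$a_i/a_{i+1}\ge R,\qquad a_1/a_m\le R^N.\tag{2}$$
We ask whether $\Phi=(\phi_1,\dots,\phi_m)$ has a limit, whether it is an embedding, and how the $\lambda_k$ must be chosen.

## 3 Embeddings at Separated Scales

### 3.1 Conditional quantiles

The Knothe–Rosenblatt transform $U:Q\to Q$ is defined by
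$$U_k(x)=\mathbb P(X_k\le x_k\mid X_1=x_1,\dots,X_{k-1}=x_{k-1}).$$
The variables $U_k(X)$ are independent and uniform. Put
$$J_{li}=h_i^{-1}\,\partial U_l/\partial x_i,\qquad b_k(t)=\mathbb E[J_{kk}^2\mid U_k=t].$$
Let $g_k$ be the first nonconstant eigenfunction of
$$-(b_kg')'=\nu g,\qquad g'(0)=g'(1)=0,$$
with unit norm and eigenvalue $\nu_k$. It has exactly one zero, and $b_kg_k'=-\nu_k\int_0^tg_k$. We may therefore choose its sign so that $g_k'(t)\ge c\sin\pi t$.

To see why $U$ should appear, take $m=2$ and use coordinates $u=U(x)$, in which the data are uniform. If $\nabla\phi_1$ has components $(q^1,q^2)$, then
$$-\partial_1q^1-\partial_2q^2=\mu_1\phi_1.$$
On a thin manifold, $\phi_1$ and $q^1$ hardly depend on $u_2$, so neither does $\partial_2q^2$. But $q^2$ vanishes at both $u_2=0$ and $u_2=1$, so $q^2\approx0$. Hence gradient lines preserve conditional quantiles, and the penalty forces $\phi_2$ to be a function of $U_2$.

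### 3.2 The limit of manifold deflation

**Theorem 1 (Limit and embedding).** *Fix $\theta\in(0,1]$. Assume (2) and*
$$\Lambda_k:=\lambda_ka_k^2\in[R^\theta,R]\qquad(2\le k\le m),$$
*and put $\Lambda_1=R$. For large $R$, each $\phi_k$ is unique up to sign. With suitable signs, the following hold.*

1. *For every $\eta>0$ and $l\ne k$,*
$$|a_k^2\mu_k-\nu_k|+\sup_Q|\phi_k-g_k(U_k)|\le \frac{C_\eta R^\eta}{\Lambda_k},\qquad \sup_Q|V_kU_l|\le C_\eta R^{\eta-1}.$$
2. *$\Phi$ is injective on $Q$ and is a diffeomorphism of the interior onto its image.*
3. *The law of $\Phi(X)$ converges in total variation to the product of the laws of the $g_k(U_k)$. If $F_k$ is the distribution function of $\phi_k(X)$, then $F_k\circ\phi_k\to U_k$ uniformly.*

So deflation followed by a rank transform computes $U$. The choice $\Lambda_k=R$ gives error $R^{-1+\eta}$. The first $k$ limits involve only $(X_1,\dots,X_k)$, so shorter noise directions are ignored even when the noise depends on the signal. All proofs are in Appendix A.

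### 3.3 Example: Laplacian Eigenmaps

Take $m=2$, $h_i=1$ and $p=1+\frac12\cos\pi x_1\cos\pi x_2$. Then $\phi_2$ converges to an increasing function of
$$U_2=x_2+\frac1{2\pi}\cos\pi x_1\sin\pi x_2 .$$
The manifold is a flat rectangle, but no monotone rescaling of this limit gives its second axis. Nor can the limit be obtained by skipping eigenvectors.

**Proposition 2 (Selection is not enough).** *Let $m=2$ and $h_i=1$, and suppose $X_1$ and $X_2$ are dependent. As $R\to\infty$, no sequence of eigenfunctions of the undeflated operator, of any indices, converges in $L^2$ to a nonconstant function of $U_2$.*

### 3.4 Choosing the regularization parameter

Consider $m=3$ and $a=(R,1,R^{-1})$. Theorem 1 applies with $\lambda_2=R$ and $\lambda_3=R^3$. The algorithm in [1] instead keeps its penalty from one step to the next.

**Theorem 3 (A fixed penalty fails).** *Let $h_i=1$, $a=(R,1,R^{-1})$ and*
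$$p=1+\tfrac12\cos\pi x_1\cos\pi x_2\cos\pi x_3.$$
*Suppose $\lambda_2=\lambda_3=\lambda$, where $0\le\lambda=o(R^4)$. Then there is no sequence $R\to\infty$ along which $\phi_3$ converges in $L^2$ to a function of $U_3$.*

If $\lambda\ll R^2$, the third step repeats a longer direction. If $\lambda\gtrsim R^2$, then $\phi_2$ still has the correct limit, but its gradient does not. The direction of $V_2$ depends on a correction of order $R^{-2}$ to $\phi_2$, and such a penalty alters that correction. This reflects Dupin's theorem, by which the level surfaces of three exactly orthogonal coordinates must meet along lines of curvature.

## 4 Conclusions

At separated scales, Manifold Deflation with a graded penalty embeds the manifold and performs nonlinear independent component analysis. Our proofs use the reflecting boundary condition. They do not cover general boundaries, finite samples, or the pointwise normalization of $V_j$ used in the experiments of [1]. Theorem 3 leaves open penalties of order $R^4$ and larger.

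## Broader Impact

Deflated coordinates may measure conditional rank rather than position. Their independence can be created by the algorithm, so it is not evidence that the data have independent causes.

## A Proofs

### A.1 Coordinates and function classes

Extend everything by reflection to $\mathbb T=(\mathbb R/2\mathbb Z)^m$. Then $U$ becomes a diffeomorphism commuting with the reflections. We use coordinates $u=U(x)$ and write $\partial_i=\partial/\partial u_i$ and $s_i=\sin\pi u_i$. Norms and adjoints refer to normalized Lebesgue measure, and $\|\cdot\|$ is the $L^2$ norm.

By induction on $k$, the form $\mathcal E_k$ is reflection invariant with smooth coefficients. The even extension of $\phi_k$ is therefore a weak, and hence smooth, eigenfunction of the associated operator on $\mathbb T$. A smooth function that is odd in $u_i$ vanishes at $u_i=0,1$ and is divisible by $s_i$.

Let $\mathcal B$ denote the families of functions that are bounded in every $C^n$ as $R\to\infty$. The matrix $J$ is lower triangular with positive diagonal, and
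$$G^{il}:=\langle\nabla u_i,\nabla u_l\rangle=\sum_{j\le i\wedge l}a_j^{-2}J_{ij}J_{lj}.$$
Thus $G^{il}$ depends only on $u_1,\dots,u_{i\vee l}$. Write $G_{il}$ for the inverse matrix. Triangularity and parity give, for $i\ne l$,
$$\begin{aligned}G^{ii}&\in a_i^{-2}(J_{ii}^2+R^{-2}\mathcal B),& G^{il}&\in a_{i\wedge l}^{-2}s_is_l\mathcal B,\\ G_{ii}&\in a_i^2\mathcal B,& G_{il}&\in a_{i\vee l}^2s_is_l\mathcal B.\end{aligned}\tag{3}$$
In particular, $|\nabla f|^2\asymp\sum_i a_i^{-2}(\partial_if)^2$ for large $R$.

Fix a step $k$. Rescaling all the $a_i$ by a common factor, with the $\Lambda_j$ fixed, changes neither $\phi_j$ nor $V_j$. So we take $a_k=1$. We drop the subscript from $\phi_k,\mu_k,\Lambda_k,\mathcal E_k,g_k,\nu_k,b_k$, and write $A$ for the operator of $\mathcal E$. Define
$$\begin{aligned}&\tau_i=\Lambda^{-1/2}a_i^{-1},&&\rho_i=(s_i^2+\tau_i^2)^{1/2},&&\kappa_i=\Lambda^{1/2}&&(i<k),\\ &&&\rho_i=1,&&\kappa_i=a_i^{-1}&&(i\ge k).\end{aligned}$$
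The fields $Z_i=\rho_i\partial_i$ commute. Put $Y_i=\kappa_iZ_i$. Note that $\kappa_k=1$, that $\kappa_i^2\ge\Lambda$ for $i\ne k$, and that $R^{-N-1}\le\tau_i\le R^{-1}$.

Write $x\prec y$ if $|x|\le C_\eta R^\eta y$ for every $\eta>0$ and all large $R$. Define two classes:

- $f\in S(\delta)$ if $\|Z^\alpha f\|_\infty\prec\delta$ for every multi-index $\alpha$;
- $f\in H(\delta)$ if $\|Z^\alpha f\|\prec\delta$ for every $\alpha$.

We write $S_k$ when the step matters. The Leibniz rule gives $S(\delta)S(\delta')\subset S(\delta\delta')$ and $S(\delta)H(\delta')\subset H(\delta\delta')$.

**Lemma 4 (Calculus).**

1. *$S(1)$ contains $\mathcal B$, $\rho_i$, $\rho_i'$, $s_i/\rho_i$ and $\tau_i/\rho_i$. Also $S_j(\delta)\subset S_k(\delta)$ for $j<k$.*
2. *If $f$ is odd in $u_i$ and $\partial_if\in S(\delta)$, then $f/s_i\in S(\delta)$. This applies in particular to odd $f\in\rho_iS(\delta)$.*
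3. *If $f\in H(1)$, $\delta\ge R^{-1}$, and $\|f\|_{L^t}\prec\delta$ for arbitrarily large $t$, then $f\in S(\delta)$.*

*Proof.* Since $|\partial_i^n\rho_i|\le C_n\rho_i^{1-n}$, membership in $S(\delta)$ is equivalent to $|\partial^\alpha f|\prec\delta\prod\rho_i^{-\alpha_i}$ for all $\alpha$. This gives part 1. For the last inclusion, $\lambda_k$ increases with $k$, so each $\rho_i$ at step $k$ is at most $\sqrt2$ times its value at step $j$.

For part 2, when $|u_i|\le\frac12$, differentiate $f/u_i=\int_0^1(\partial_if)(tu_i)\,dt$ and use $\rho_i(tu_i)\ge t\rho_i(u_i)$. The argument near $u_i=1$ is the same.

For part 3, apply Sobolev's inequality to each $Z^\alpha f$. This gives $f\in S(R^C)$, where $C$ depends only on $m$ and $N$. So $f$ has a polynomially bounded Lipschitz constant. If $\|f\|_\infty\ge R^{-1}$, it follows that $\|f\|_\infty\le C_tR^{C'/t}\|f\|_{L^t}$. Hence $\|f\|_\infty\prec\delta$ in every case. In the variables $\int du_i/\rho_i$, the $Z_i$ are ordinary partial derivatives. The Landau–Kolmogorov inequality
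$$\|D^nf\|_\infty\le C\|f\|_\infty^{1-n/L}\|D^Lf\|_\infty^{n/L},$$
with $L$ large, finishes the proof. ∎

### A.2 The induction

Write $V_j=\sum_iv_j^is_i\partial_i$. We prove the following statement by induction on $j$.

> **(H$_j$)** All $v_j^i$ lie in $S_j(1)$, and $v_j^j\ge c>0$. If $i>j$, then $v_j^i\in S_j(R^{-1})$. If $l>j$, then $\partial_lv_j^i\in S_j(R^{-1})$ for all $i$, and $\partial_lv_j^i\in S_j(R^{-2})$ for $j\le i<l$.

In this subsection we assume (H$_j$) for all $j<k$. Then $V_j$ and $V_j^*$ preserve $S(\delta)$. Let $P$ denote averaging over all variables except $u_k$.

**Lemma 5 (Energy estimates).**

1. *The integrand $\Gamma(f)$ of $\mathcal E$ equals $\sum c^{il}\,Y_if\,Y_lf$ with $c^{il}\in S(1)$. Pointwise, $\sum_i(Y_if)^2\prec\Gamma(f)$.*
2. *For even $f$, $\|f-Pf\|^2\prec\Lambda^{-1}\mathcal E(f)$.*
3. *Suppose $(A-\mu)f=f_0+\sum_{l\ge1} Y_l^*f_l$, with $\mu=O(1)$, $\|f\|\prec\delta$ and all $f_l\in H(\delta)$. Then $f$ and all $Y_if$ lie in $H(\delta)$.*

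*Proof.* Part 1. We have $a_i^{-1}\partial_i=(\tau_i/\rho_i)Y_i$ for $i<k$, and
$$\Lambda^{1/2}V_j=\sum_{i<k}v_j^i\frac{s_i}{\rho_i}Y_i+\sum_{i\ge k}\Lambda^{1/2}a_iv_j^is_iY_i .$$
Together with (3) and (H$_j$), this gives $c^{il}\in S(1)$.

The matrix $(v_j^i)_{i,j<k}$ has entries $\prec1$. Every non-identity term of its determinant contains a factor $\prec R^{-1}$. So the determinant is bounded below, and the inverse is $\prec1$. Hence
$$\Lambda\sum_{i<k}(s_i\partial_if)^2\prec\Lambda\sum_{j<k}(V_jf)^2+\Lambda R^{-2}\sum_{i\ge k}(\partial_if)^2\prec\Gamma(f).$$
The lower bound follows, because $\kappa_i^2\rho_i^2=\Lambda s_i^2+a_i^{-2}$ for $i<k$.

Part 2. Hardy's inequality gives $\operatorname{Var}_{[0,1]}f\le C\int_0^1\sin^2(\pi t)f'(t)^2dt$. Tensorizing on $Q$ gives $\|f-Pf\|^2\le C\sum_{i\ne k}\|Z_if\|^2$. Now apply part 1.

Part 3. Take $\delta=1$. We show $\|Y_iZ^\alpha f\|\prec1$ by induction on $|\alpha|$. Since $\kappa_i\ge1$, the inductive hypothesis gives $\|Z^\alpha f\|\prec1$.

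Put $F_l=\sum_ic^{il}Y_if-f_l$, so that $\sum Y_l^*F_l=\mu f+f_0$. Here $Y_l^*=-\kappa_l(Z_l+\rho_l')$. Apply $Z^\alpha$ and pair with $Z^\alpha f$:
$$\begin{aligned}\sum_l\langle Z^\alpha F_l,Y_lZ^\alpha f\rangle={}&\langle Z^\alpha(\mu f+f_0),Z^\alpha f\rangle\\&+\sum_l\sum_{n=1}^{\alpha_l}\binom{\alpha_l}{n}\big\langle (Z_l^n\rho_l')Z^{\alpha-ne_l}F_l,\;Y_lZ^{\alpha-e_l}f\big\rangle .\end{aligned}$$
The right side is $\prec1$ by induction. The left side differs from $\mathcal E(Z^\alpha f)$ by a term $\prec y:=\sum_l\|Y_lZ^\alpha f\|$. Part 1 then gives $y^2\prec1+y$, so $y\prec1$. ∎

Let $q^i=\sum_nG^{in}\partial_n\phi$, so that $v_k^i=q^i/(\mu s_i)$. The eigenvalue equation reads
$$-\sum_i\partial_iT^i=\mu\phi,\qquad T^i=q^i+\Lambda\sum_{j<k}v_j^is_i\,V_j\phi .\tag{4}$$
Both $q^i$ and $T^i$ are odd in $u_i$.

**Lemma 6 (The next coordinate).** *The eigenvalue $\mu$ is simple and $|\mu-\nu|\prec\Lambda^{-1}$. With a suitable sign, $\phi-g(u_k)\in S(\Lambda^{-1})$. Moreover,*
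$$V_j\phi\in S(\Lambda^{-1})\quad(j<k),\qquad q^k-J_{kk}^2g'(u_k)\in S(\Lambda^{-1}).\tag{5}$$

*Proof.* Testing with $g(u_k)$ gives $\mu\le\nu+o(1)$, because $\Lambda(v_j^k)^2\prec R^{-1}$. By Lemma 5.3, $\phi\in H(1)$.

Write $\phi=\bar\phi+r$ with $\bar\phi=P\phi$. Since $\bar\phi$ depends on $u_k$ alone, Sobolev's inequality gives $\bar\phi\in S(1)$. We have $G^{ik}\in\mathcal B$ and $V_j\bar\phi\in S(R^{-1})$. Therefore
$$\omega:=(A-\mu)r=\mu\bar\phi+\sum_i\partial_i(G^{ik}\bar\phi')-\Lambda\sum_jV_j^*V_j\bar\phi\in S(1).$$
For odd $n$, pairing with $r^{2n-1}$ gives
$$\frac{2n-1}{n^2}\,\mathcal E(r^n)=\mu\|r\|_{L^{2n}}^{2n}+\langle\omega,r^{2n-1}\rangle .$$
Let $\tilde r$ be a copy of $r$ that is conditionally independent given $u_k$. Use $Pr=0$, Jensen's inequality, the bound $|x-y|^n\le2^{n-1}|x^n-y^n|$, and Lemma 5.2:
$$\|r\|_{L^{2n}}^{2n}\le\mathbb E|r-\tilde r|^{2n}\le 2\cdot4^{n-1}\|r^n-P(r^n)\|^2\prec\Lambda^{-1}\big(\|r\|_{L^{2n}}^{2n}+\|r\|_{L^{2n}}^{2n-1}\big).$$
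Since $\Lambda\ge R^\theta$, the first term on the right can be absorbed. So $\|r\|_{L^{2n}}\prec\Lambda^{-1}$, and Lemma 4.3 gives $r\in S(\Lambda^{-1})$.

It follows that $V_j\phi\in S(\Lambda^{-1})$. By (3), both $q^k$ and $T^k$ lie in $J_{kk}^2\bar\phi'+S(\Lambda^{-1})$. Applying $P$ to (4) yields
$$-(b\bar\phi')'-\mu\bar\phi\in S(\Lambda^{-1}).$$
Expand $\bar\phi$ in the eigenfunctions of this fixed Sturm–Liouville operator. The function $\bar\phi$ has mean zero, $\|\bar\phi\|^2=1-\|r\|^2$, and $\mu\le\nu+o(1)$. The gap above $\nu$ therefore gives
$$|\mu-\nu|+\|\bar\phi\mp g\|\prec\Lambda^{-1}.$$
Interpolating with $\bar\phi\in S(1)$ gives the same bound for every derivative of $\bar\phi\mp g$. This proves the stated estimates. They hold for every minimizer, so no two minimizers are orthogonal, and $\mu$ is simple. ∎

**Lemma 7 (Its gradient).** *We have $q^i\in S(R^{-1})$ for all $i\ne k$, and (H$_k$) holds.*

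*Proof.* **Components with $i\le k$.** For $i<k$ we have $a_i^{-2}=\Lambda\tau_i^2$ and $Z_i\phi\in S(\Lambda^{-1})$. So (3) gives
$$q^i\in\rho_i(\tau_i/\rho_i)^2S(1)+s_iS(R^{-2}).$$
Hence $q^i$ lies in both $\rho_iS(1)$ and $S(R^{-1})$. By (5) and Lemma 4.2, $v_k^i\in S(1)$ for $i\le k$, and $v_k^k\ge c$.

**Components with $i>k$.** Rewrite (4) as
$$-\sum_{i>k}\partial_iq^i=F:=\mu\phi+\sum_{i\le k}\partial_iq^i+\sum_i\partial_i(T^i-q^i).\tag{6}$$
The preceding bounds and (5) give $F\in S(1)$.

Suppose that all $q^i\in S(M)$ for some $M\ge1$. This holds initially with $M$ a fixed power of $R$. We claim that, for $l>k$,
$$\partial_l\phi\in S(a_l^2M),\qquad \partial_lq^i\in\rho_iS(\kappa_i^2a_l^2M)\quad(i<l).\tag{7}$$
The first bound follows from $\partial_l\phi=\sum_nG_{ln}q^n$. For the second, write
$$\frac{q^i}{\rho_i}=\sum_n\frac{G^{in}}{\rho_i\rho_n}Z_n\phi .$$
By (3), the coefficients lie in $S(\kappa_i^2)$. For $n<l$ the coefficient does not depend on $u_l$, so $\partial_l$ falls on $\phi$. For $n\ge l$, the factor $Z_n\phi$ already lies in $S(a_l^2M)$. This proves (7). Note that $\kappa_i^2a_l^2$ is at most $R^{-2}$ for $k\le i<l$, and at most $R^{-1}$ for $i<k$.

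Let $E_i$ denote averaging over $u_{i+1},\dots,u_m$. By (7), $q^i-E_iq^i\in S(R^{-2}M)$ for $i>k$. Suppose that $F-E_kF\in S(\delta)$, and apply $E_i-E_{i-1}$ to (6), where $i>k$. The terms $\partial_nq^n$ with $n>i$ vanish. Those with $k<n<i$ contribute $S(R^{-2}M)$. Thus
$$\partial_iE_iq^i\in S(\delta+R^{-2}M).$$
Since $E_iq^i$ is odd in $u_i$, we conclude that
$$q^i\in S(\delta+R^{-2}M)\qquad(i>k).\tag{8}$$
Taking $\delta=1$ and iterating finitely many times, we reach $M=1$.

We next improve $\delta$ to $R^{-1}$, by showing that $\partial_lF\in S(R^{-1})$ for $l>k$. The bounds (7) handle the first two terms of $F$. For the last term, write
$$\partial_l(V_j\phi)=V_j\partial_l\phi+\sum_i\partial_l(v_j^is_i)\,\partial_i\phi .$$
The first term and the summands with $i>k$ lie in $S(R^{-2})$, by (7). So does the summand $i=k$, by (H$_j$). The summands with $i<k$ lie in $S(R^{-1}\Lambda^{-1})$, by (H$_j$) and Lemma 6. As $\Lambda\le R$, we get $\partial_l(V_j\phi)\in S(R^{-1}\Lambda^{-1})$.

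Also $\partial_l(v_j^is_i)\in\rho_iS(R^{-1})$. With (5), this gives $\partial_l(T^i-q^i)\in\rho_iS(R^{-1})$, as required.

Now (8) gives $q^i\in S(R^{-1})$ for $i>k$. The remaining assertions of (H$_k$) follow from this bound, from (7) with $M=1$, and from Lemma 4.2. ∎

### A.3 Proof of Theorem 1

Lemmas 6 and 7 close the induction and prove uniqueness and part 1.

**Embedding.** Put $y_i=-\cos\pi u_i$. Then $\Phi$ is a $C^1$ function of $y\in[-1,1]^m$, with Jacobian $\partial_i\phi_k/(\pi s_i)$. The Gale–Nikaidô theorem [21] states that a differentiable map on a closed rectangle is injective if all principal minors of its Jacobian are positive everywhere.

Diagonal conjugation preserves principal minors, so consider
$$K_{ki}=\frac{a_k^2}{a_i^2}\,\frac{\partial_i\phi_k}{s_i}.$$
By Lemma 6, $c\le K_{kk}\le C$. We estimate the rest of row $k$ in the notation of step $k$.

For $i<k$, Lemma 6 gives $|\partial_i\phi/s_i|\prec\Lambda^{-1}\rho_i^{-2}$. Where $|s_i|\le\tau_i$, this follows from the mean value theorem and the bound on $\partial_i^2\phi$. Thus
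$$K_{ki}\prec\tau_i^2/\rho_i^2\le\min(1,R^{-2}s_i^{-2})\qquad(i<k).$$

For $i>k$, use $\partial_i\phi=\sum_nG_{in}q^n$. By (3) and Lemma 7,
$$\partial_i\phi\in a_i^2\big(s_k^2S(1)+S(R^{-1})\big).$$
The mean value theorem in $u_i$ gives
$$K_{ki}\prec s_k^2+R^{-1}\qquad(i>k).$$

Take any nontrivial cycle of a permutation, and let $j$ be its smallest index. The corresponding product of entries contains some $K_{kj}$ and some $K_{jl}$ with $k,l>j$. Their product is
$$\prec\min(1,R^{-2}s_j^{-2})\,(s_j^2+R^{-1})\le 2R^{-1}.$$
All other entries are $\prec1$. So every principal minor equals the product of its diagonal entries plus $o(1)$, and is positive. This proves part 2.

**Independence.** On compact subsets of the open cube, each $\rho_i$ is bounded below. There $\Phi$ converges in $C^1$ to $\Phi_0(u)=(g_k(u_k))_k$. Injectivity and the inverse function theorem show that the density of $\Phi(X)$ converges to that of $\Phi_0(U(X))$ throughout the image under $\Phi_0$ of the open cube. Scheffé's lemma gives convergence in total variation.

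In particular, $F_k$ converges uniformly to the continuous distribution function $g_k^{-1}$, extended by constants. Part 1 then gives $F_k\circ\phi_k\to U_k$ uniformly. ∎

### A.4 Proof of Proposition 2

We use the following observation.

$(\ast)$ *Suppose a nonconstant even $f\in L^2(\mathbb R/2\mathbb Z)$ solves $-(\omega f')'=ef$, with $\omega$ smooth and positive and $e$ constant. Then $f$ and $e$ determine $\omega$.*

Indeed, $f$ is smooth, $e\ne0$, the zeros of $f'$ are isolated, and $\omega f'=-e\int_0^tf$.

Take $a_2=1$, and suppose eigenfunctions $\psi_R$ with eigenvalues $e_R$ converge to a nonconstant $f(u_2)$. For smooth $\chi$, (3) gives
$$e_R\langle\psi_R,\chi\rangle\to-\langle f,\partial_2(J_{22}^2\partial_2\chi)\rangle .$$
Choosing $\chi$ with $\langle f,\chi\rangle\ne0$ shows that $e_R$ has a finite limit $e$. Hence $-\partial_2(J_{22}^2f')=ef$ for every $u_1$.

By $(\ast)$, $J_{22}$ does not depend on $u_1$. Then $x_2=\int_0^{u_2}dt/J_{22}$ is a function of $u_2$ alone. So $X_2$ is independent of $X_1$, a contradiction. ∎

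### A.5 Proof of Theorem 3

Here
$$u_1=x_1,\qquad u_2=x_2,\qquad u_3=x_3+\frac1{2\pi}\cos\pi x_1\cos\pi x_2\sin\pi x_3.$$
So $J_{33}=p$, $g_1=g_2=g=-\sqrt2\cos\pi t$, and $\nu_1=\nu_2=\pi^2$. Put $w=g'(u_1)/\pi^2$.

In this proof, $H(\delta)$ is defined with $O(\delta)$ in place of $\prec\delta$. The proof of Lemma 5.3 loses no factor $R^\eta$ when the bounds in Lemma 5.1 have none.

Suppose that $\phi_3\to f(u_3)$ in $L^2$. Then $f$ has mean zero and norm one, so it is nonconstant. We pass to subsequences freely.

**The first coordinate.** We claim that
$$V_1-w\partial_1\ \text{ has coefficients in }R^{-2}\mathcal B.\tag{9}$$
Normalize $a_1=1$ for this paragraph. There is no penalty, so Lemma 5.3 gives $\phi_1\in\mathcal B$. The derivation of (7) and (8) holds with $\delta\mathcal B$ in place of $S(\delta)$. Once $M=1$, (7) permits $\delta=R^{-2}$. So $q^2$, $q^3$ and $\phi_1-P\phi_1$ lie in $R^{-2}\mathcal B$. Averaging (4) gives $\bar\phi''+\mu\bar\phi\in R^{-2}\mathcal B$. Expanding in cosines gives $\mu-\pi^2=O(R^{-2})$ and $\bar\phi-g\in R^{-2}\mathcal B$. This proves (9).

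**Small penalties.** Return to $a=(R,1,R^{-1})$. Since $\mu_2\ge\mu_1\asymp R^{-2}$, we have
$$\|V_2u_1\|\le R^{-1}\mu_2^{-1/2}\le C.$$
Testing with $g(u_1)$ gives $\mu_3\le C(R^{-2}+\lambda)$. Also $\|\partial_3\phi_3\|^2\le CR^{-2}\mu_3$. If $\lambda/R^2\to0$, then $f'=0$, which is impossible. We may therefore assume
$$R^2/\lambda\to\gamma\in[0,\infty),\qquad \mu_3/\lambda\to e\in[0,\infty).$$

**Bounds for the second coordinate.** Use the notation of step $k=2$, with $\Lambda=\lambda$. Put $\delta=\lambda^{1/2}R^{-2}$, so that $cR^{-1}\le\delta\to0$.

By (9), the bounds of Lemma 5.1 hold without loss, and testing with $g(u_2)$ gives $\mu\le\pi^2+o(1)$. Lemma 5.3 then gives
$$\phi\in H(1),\qquad Z_1\phi,\ V_1\phi\in H(\lambda^{-1/2}),\qquad\partial_3\phi\in H(R^{-1}).$$
Hardy's inequality gives $\|r\|=O(R^{-1})$ for $r=\phi-\bar\phi$. By (9), $T^i-q^i\in H(\delta)$ for $i=2,3$. Averaging (4) gives $\bar\phi''+\mu\bar\phi\in H(\delta)$. As in Lemma 6, it follows that $\mu\to\pi^2$ and, after a choice of sign, $\phi\to g(u_2)$.

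Next,
$$(A-\mu)r=(\bar\phi''+\mu\bar\phi)+\partial_3(J_{32}\bar\phi')-\lambda V_1^*V_1\bar\phi .$$
The right side has the form required in Lemma 5.3, with all $f_l\in H(\delta)$. Hence $Y_1r\in H(\delta)$, that is, $Z_1\phi\in H(R^{-2})$.

Let $\Pi$ denote averaging over $u_1$. Hardy's inequality gives $\phi-\Pi\phi\in H(R^{-2})$, and so
$$q^3\in G^{33}\,\partial_3\Pi\phi+H(1).$$
Applying $\Pi$ to (4) gives $\partial_3\Pi q^3\in H(1)$, and oddness gives $\Pi q^3\in H(1)$. Since $\Pi G^{33}\asymp R^2$, we obtain
$$\partial_3\phi\in H(R^{-2}),\qquad q^3\in H(1).$$
Now (4) gives $\partial_1T^1\in H(1)$. By Hardy's inequality, $T^1/s_1$ and all its derivatives in $u_2,u_3$ are bounded in $L^2$.

**The limit of its gradient.** These bounds give locally smooth convergence on $\{0<u_1<1\}$:
$$R^2(\phi-E_2\phi)\to z,\qquad\lambda V_1\phi\to\xi,\qquad V_2\to\pi^{-2}\big(g'(u_2)\partial_2+\beta\partial_3\big),$$
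where
$$\beta=J_{32}\,g'(u_2)+p^2\partial_3z.$$
Here $T^1\to w\xi$. So $z$, $\xi$ and all their derivatives in $u_2,u_3$ are square integrable. Passing to the limit in (4) gives
$$\partial_1(w\xi)+\partial_3\beta=0.\tag{10}$$

Since $V_1$ is a gradient, (9) gives
$$R^2\partial_{x_3}(V_1u_2)=\partial_{x_2}(V_1x_3)\to w\,\partial_{x_2}(\partial_1x_3).$$
Also $\partial_{x_3}=p\,\partial_3$. Taking the limit of $R^2\partial_3(V_1\phi)$ in two ways therefore gives
$$\gamma\,\partial_3\xi=w\Big[\partial_1\partial_3z+g'(u_2)\,p^{-1}\partial_{x_2}(\partial_1x_3)\Big].\tag{11}$$
We draw two consequences.

*(a) $\beta=0$ on $\{u_2=0\}$.* On this set $g'(u_2)=0$. Since $E_2z=0$, (11) gives $w\partial_1z=\gamma(\xi-E_2\xi)$. Multiply (10) by $\chi(u_1)z$ and integrate over the set, where $\chi$ is a cutoff:
$$\gamma\int\chi(\xi-E_2\xi)^2+\int\chi p^2(\partial_3z)^2=-\int w\chi'\xi z .$$
Let $\chi\uparrow1$ with $w\chi'$ bounded and supported ever closer to the endpoints. The traces of $\xi$ and $z$ are in $L^2$, so the right side tends to zero. Hence $\partial_3z=0$, which proves (a).

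*(b) If $\gamma=0$, then $\beta$ does not vanish identically on any plane $u_3=t\in(0,1)$.* Otherwise $\partial_3z=-J_{32}g'(u_2)/p^2$ on that plane. At $u_1=u_2=\frac12$, (11) would then give
$$\partial_1(J_{32}/p^2)=p^{-1}\partial_{x_2}(\partial_1x_3).$$
But $\cos\pi u_1\cos\pi u_2$ vanishes to second order there, and direct differentiation shows that the two sides equal $\frac\pi2\sin\pi t$ and $-\frac\pi2\sin\pi t$.

**The third coordinate.** Divide the equation for $\phi_3$ by $\lambda$, and test against functions supported in $\{0<u_1<1\}$. Since $\partial_1f=\partial_2f=0$, the limit is
$$\pi^{-4}\big[\partial_2(g'(u_2)\beta)\,f'+\partial_3(\beta^2f')\big]+\gamma\,\partial_3(p^2f')+ef=0 .$$
The coefficients are smooth, so this holds distributionally in $u_3$ for each fixed $(u_1,u_2)$. At $u_2=0$, (a) reduces it to
$$-\gamma\,\partial_3(p^2f')=ef.$$

If $\gamma>0$, then $(\ast)$ shows that $p$ is independent of $u_1$ on $\{u_2=0\}$. This is false, since $p=1+\frac12\cos\pi u_1$ when $u_2=u_3=0$.

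If $\gamma=0$, then $e=0$. So $\|V_2\phi_3\|^2\le\mu_3/\lambda\to0$, and $\beta f'=0$. By (b), $f'=0$ on $(0,1)$, which is again a contradiction. ∎
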